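# Congestion Games on Trees Can Take Exponential Time to Converge under Random Better Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Selfish users who share resources over a sparse network might be expected to settle quickly. We examine this expectation for graphical congestion games with weighted edges (GCGWEs), where payoffs may be player-specific and resource-specific. Southwell, Huang and Shou proved that every such game on a directed tree has a pure Nash equilibrium, and left convergence open. We show that their theorem extends to almost sure convergence, but not to fast convergence.

We construct $N$-player games with three resources, on unweighted undirected trees of bounded degree, in which random better response updating needs $e^{\Omega(N)}$ steps from suitable initial states. One deviation from the unique equilibrium causes this delay with probability at least $0.99$. In contrast, from every state of every GCGWE with $R$ resources on a directed tree, some sequence of at most $3N(R-1)$ best response updates reaches an equilibrium. For fixed $R\ge3$, the worst expected convergence time on trees therefore lies between $e^{\Omega(N)}$ and $e^{O(N\log N)}$. We also determine the directed graphs on which an equilibrium is always reachable.

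## 1 Introduction

When wireless users choose their own channels, each choice affects only the users nearby. The GCGWE of Southwell, Huang and Shou [1] captures this by placing the players on a weighted directed graph. Each player picks one resource, and its payoff falls with the total weight of the edges that reach it from other users of that resource.

An equilibrium of such a game is useful only if the players can reach it. On general directed graphs they may not. The simulations in [1] use *random better response updates*, in which a random dissatisfied player moves to a random resource that improves its payoff. Some runs were very long. One became trapped in a set of non-equilibrium states, although the game had equilibria.

Trees are the natural place to look for better behavior. Theorem 1 of [1] guarantees a pure Nash equilibrium on every directed tree, while Table 2 there lists the finite improvement property as unknown. That property fails already on a single two-way edge, by an example of Milchtaich [2]. However, random play leaves a two-player cycle almost at once, so the example does not address the two questions that matter in practice: *can players on a tree become trapped, and if not, how long can they take to settle?*

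Our results are as follows.

- **Convergence can take exponential time** (Theorem 1). This happens from suitable initial states on undirected trees with unit weights, bounded degree and three resources. The degree bound is a very large constant. The number of resources cannot be lowered.
- **Trees have no traps** (Theorem 2). From any state, at most $3N(R-1)$ best response updates suffice. For fixed $R$, the exponent in our lower bound is therefore optimal up to a factor $O(\log N)$ (Corollary 3).
- **The topological conditions are exact** (Theorem 4). An equilibrium is reachable in every GCGWE on a directed graph if and only if the graph has no directed cycle of length three or more. The finite improvement property holds in every GCGWE on the graph if and only if it is acyclic.

The lower bound concerns random *better* responses, the dynamics simulated in [1]. We do not prove it for players who always choose a best response.

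## 2 Related Work

Milchtaich [2] studied singleton congestion games with player-specific payoffs, which are GCGWEs on complete graphs with unit weights. He showed that improvement paths can cycle, and that a polynomially long path to equilibrium exists from every state. Ackermann and Röglin [3] conjectured that random best responses can nevertheless take superpolynomial time in these games. Their polynomial bound for "trees" concerns a different graph, whose vertices are resources and whose edges are players. Our games are played on sparse graphs, and we do not address their conjecture.

Ahmad, Tekin, Liu, Southwell and Huang [4] proved existence of equilibria on unweighted trees, and [1] extended this to weighted directed trees. Both proofs add one leaf at a time and solve a modified game, so they do not give an improvement path from a prescribed state. Lemma 10 below extends an observation made in these proofs from leaves to subtrees. Apt, Simon and Wojtczak [5] obtain short improvement paths for *coordination* games on several classes of directed graphs.

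Exponential lower bounds are known in related settings. Local max-cut is a GCGWE with two resources. On weighted graphs of degree four, every improvement path from some state can be exponentially long [6]. Theorem 2 shows that this cannot happen on trees. Kaznatcheev, Cohen and Jeavons [7] study local search for tree-structured objective functions. They prove a quadratic bound for Boolean variables, and construct an exponentially long improving sequence for three-valued variables on a path. That sequence uses a chosen order of moves, whereas ours must survive a random order. The closest analogue of our results is in two-sided matching, where short paths to stability always exist [8] but random dynamics can take exponential time [9].

Our lower bound makes the players imitate an excitable medium, in the spirit of Greenberg and Hastings [10]. Its last step is the standard contour argument for oriented percolation [11], used much as for the contact process on an interval [12]. The new ingredient is a congestion game on a tree that sustains and repairs its own activity.

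## 3 The Model

### 3.1 GCGWE game formulation

We follow [1]. There are $N$ players and $R$ resources. Player $v$ chooses one resource $X_v$ from a nonempty set $\mathcal R_v$, and the vector $\boldsymbol X$ is the **state**. The weight $S_{w,v}\ge0$ is the congestion that $w$ causes $v$, with $S_{v,v}=0$. The payoff of $v$ on resource $r$ is
$$f_v^r\Big(\sum_{w:\,X_w=r}S_{w,v}\Big),$$
where $f_v^r$ is continuous and strictly decreasing.

The game is played on the directed graph with an edge $(w,v)$ whenever $S_{w,v}>0$. This graph is a **directed tree** if it becomes a tree when directions are ignored and opposite edges are merged. It is **undirected** if $S$ is symmetric.

### 3.2 Better responses, weak acyclicity, and random updates

**Definition 1.** A **better response update** is a change of resource by one player that strictly increases its payoff. It is a **best response update** if the new resource maximizes that payoff. A state that admits no better response update is a **pure Nash equilibrium**.

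**Definition 2.** A game has the **finite improvement property (FIP)** if every sequence of better response updates is finite. It is **weakly acyclic** if, from every state, some such sequence reaches a pure Nash equilibrium.

**Definition 3.** In a **random better response update**, a player is drawn uniformly from those that have a better response. It then moves to a uniformly drawn better response. The **convergence time** is the number of such updates made before a pure Nash equilibrium is reached.

## 4 Results

We give the main ideas here and complete proofs in the appendix.

### 4.1 GCGWEs on trees with exponential convergence time

**Theorem 1.** *There are constants $\Delta$ and $c>0$ such that, for infinitely many $N$, some $N$-player GCGWE with three resources, on an undirected tree with unit weights and maximum degree at most $\Delta$, has the following properties.*

*(a) It has exactly one pure Nash equilibrium $\boldsymbol X^*$, and there every player receives its highest possible payoff.*

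*(b) From some state that differs from $\boldsymbol X^*$ in one player's choice, the convergence time exceeds $e^{cN}$ with probability at least $0.99$.*

*(c) From some state, the convergence time exceeds $e^{cN}$ with probability at least $1-e^{-cN}$.*

*Proof Sketch:* We arrange players called *hubs* along a path. A hub that is pushed off its favorite resource disturbs many small subtrees. In a few of them, a player is held up by its own leaves and sends the disturbance back after the hub has returned. The hub is then pushed off again. We make this cycle very reliable and show that it restarts from any condition the subtrees can be in. An active hub also reactivates the adjacent hubs. Activity thus spreads along the path faster than it dies out. See Section 7.1. □

The players in this game have no conflict of interest at equilibrium, and all their interactions are symmetric. The delay comes entirely from their lack of coordination.

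Three resources are necessary. With two resources on an undirected graph, every better response update decreases a quadratic function of the binary choices, whose cross terms follow the edges [1, proof of Theorem 3]. When the edges form a tree, every sequence of single-variable improvements to such a function has length $O(N^2)$ [7, Theorem 6.1].

### 4.2 GCGWEs on directed trees have no traps

**Theorem 2.** *From every state of a GCGWE on a directed tree, some sequence of at most $3N(R-1)$ best response updates reaches a pure Nash equilibrium.*

*Proof Sketch:* Root the tree. Suppose that a subtree is in equilibrium while its top player shares a resource with its parent. Then no move outside the subtree can disturb it, and we may freeze it. We freeze subtrees whenever we can. Otherwise we move a player only if it would gain even after its unfrozen children had left its resource. Each player then moves at most $R-1$ times between changes in its frozen surroundings. See Section 7.2. □

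**Corollary 3.** *On a directed tree, random better response updating converges almost surely from every state. For fixed $R$, its expected convergence time is at most $e^{O(N\log N)}$.*

*Proof:* Let $L=3N(R-1)$. Any prescribed better response update is chosen with probability at least $1/(NR)$. So, from any state, the next $L$ updates reach an equilibrium with probability at least $(NR)^{-L}$. The expected time is at most $L(NR)^L$. □

### 4.3 Graphs on which an equilibrium is always reachable

Theorem 2 combines with the topological sort used in [1] to give an exact characterization. Here "every GCGWE on $D$" ranges over all resource sets, all payoff functions, and all positive weights on the edges of $D$.

**Theorem 4.** *Let $D$ be a directed graph.*

*(a) Every GCGWE on $D$ has the FIP if and only if $D$ is acyclic.*

*(b) If $D$ has no directed cycle of length at least three, then the conclusion of Theorem 2 holds for every GCGWE on $D$. Otherwise some GCGWE on $D$ with three resources has no pure Nash equilibrium.*

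*Proof Sketch:* For the positive statements, treat the strongly connected components in topological order. For the negative ones, place a small counterexample on a cycle and give all other edges tiny weights. See Section 7.3. □

### 4.4 Summary of results

**Table 1.** Guarantees for player-specific and resource-specific payoffs.

| Network topology | Pure equilibrium? | Weakly acyclic? | FIP? |
|---|---|---|---|
| Directed acyclic | Always [1] | Always | Always |
| Undirected tree, two resources | Always [1] | Always [1] | Always [1] |
| Directed tree | Always [1] | Always (Theorem 2) | Not always; random updates can take exponential time (Theorem 1) |
| No directed cycle of length $\ge3$ | Always | Always (Theorem 4) | Only if acyclic |
| Has a directed cycle of length $\ge3$ | Not always | Not always | Not always |

## 5 Implications for Wireless Networks

Suppose that the interference graph is a tree and that users value channels differently. Theorem 2 says that a coordinator who only decides the order of updates, and breaks ties, can bring the network to equilibrium with $O(R)$ channel switches per user on average. Theorem 1 says that the same users may need exponentially many switches if left to improve at random.

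Theorem 1 is a worst-case statement. Its payoffs are not Shannon rates, and its channels are not homogeneous. With homogeneous channels and symmetric interference, the FIP holds by Theorem 6 of [1].

## 6 Conclusion

The existence theorem for directed trees can be strengthened to reachability by a short path, and hence to almost sure convergence. It cannot be strengthened to a subexponential bound on the convergence time, even with three resources, unit symmetric weights and bounded degree.

Three questions remain. We do not know whether random *best* responses can take exponential time on trees, whether random better responses can do so on paths, or whether the logarithm in Corollary 3 is needed.

## 7 Appendix

### 7.1 Proof of Theorem 1

We use two integer constants, $K$ and $\tau$. We will choose $K$ large, and then $\tau$ large in terms of $K$. Put
$$k=\lceil e^{2\tau}\rceil,\qquad k'=\lceil e^{20\tau}\rceil,\qquad \delta=\tau^{-2},\qquad T=100(K+5)\tau .$$
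Asymptotic notation in Lemmas 6 and 7 refers to $\tau\to\infty$ with $K$ fixed.

#### 7.1.1 The game

The tree has $m$ **hubs** $h_1,\dots,h_m$, and every neighbor of a hub is a **relay**.

- For each $i<m$, one relay, called a **link**, is adjacent to $h_i$ and $h_{i+1}$.
- Each hub has $k$ relays that are leaves.
- Each hub has $k$ **branches**. A branch consists of a relay adjacent to the hub, a **mirror** adjacent to that relay, and $k'$ leaves adjacent to the mirror, called **timers**.

All edges are undirected with weight one. The degrees do not depend on $m$, and $N=um-1$ for the constant $u=2+k+k(k'+2)$.

Each player labels the three resources as its *home*, *second* and *third*. Its second is *open* or *closed*, depending on how many neighbors use it.

| Type | Home | Second | Third | Second is open |
|---|---|---|---|---|
| Hub | 1 | 3 | 2 | never |
| Relay | 2 | 3 | 1 | always |
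| Mirror | 1 | 2 | 3 | if at most one neighbor uses it |
| Timer | 3 | 1 | 2 | if no neighbor uses it |

Let $g(x)=1/(1+x)$. When $x$ neighbors use the resource in question, the payoffs are
$$\text{home: }\begin{cases}6&x=0,\\ g(x)&x\ge1,\end{cases}\qquad
\text{second: }\begin{cases}4+g(x)&\text{if open},\\ -1-x&\text{if closed},\end{cases}\qquad
\text{third: }2+g(x).$$
We interpolate linearly between integers, which gives continuous, strictly decreasing functions. Call a home *free* if no neighbor uses it, and *shared* otherwise. Every player has the ranking
$$\text{free home}>\text{open second}>\text{third}>\text{shared home}>\text{closed second}.$$

*Proof of (a).* Let $\boldsymbol X^*$ be the state in which everyone is at home. Adjacent players have different homes, so everyone receives the maximum payoff $6$.

Now consider any equilibrium. Nobody is on a shared home or a closed second, and no relay is on resource 1. Hence all hubs are at home. If a mirror were on resource 3, all its timers would be on resource 1. Its second would then be open, and it would move. So no mirror is on resource 3, and all timers are at home. It follows that the mirrors are at home, and then that the relays are. □

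#### 7.1.2 Clocks and moves

Give each player an independent rate-one Poisson clock on the whole real line. Each ring carries an independent fair coin, *high* or *low*. A player that rings moves to a better response if it has one. If it has two, a high coin selects the better one and a low coin the worse one. The resulting sequence of moves has the law of random better response updating.

At negative times the state is $\boldsymbol X^*$. At time $0$ we move $h_1$, for part (b), or all hubs, for part (c), to resource 2. We count this as an extra ring of each hub moved.

A player that is not on a closed second obeys the following rules when it rings.

- On a free home, it stays.
- On a shared home, it is **evicted**. It moves to its second if that is open and the coin is high, and to its third otherwise.
- On its third, it moves to a free home or an open second, if either is available.
- On its second, it moves home if its home is free.

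In particular, a player whose home remains free is at home after two rings.

**Lemma 5.** *No player is ever on a closed second.*

*Proof:* This holds initially, and the rules never move a player onto a closed second. It remains to check that no neighbor arrives on the second of a mirror or timer while that player is on it.

Suppose a mirror is on resource 2. Its relay enters resource 2 only when no neighbor is there. A timer enters resource 2 only by eviction, which requires the mirror to be on resource 3. Suppose instead that a timer is on resource 1. Its mirror enters resource 1 only when no neighbor is there. □

So hubs use only resources 1 and 2, and a mirror can be evicted only when its relay is on resource 1. An **excursion** of a hub is a maximal time interval that it spends on resource 2.

We will use the following fact twice.

> **(∗)** Suppose every player in a branch rings in each open interval of length $30\tau$. Then the mirror cannot stay on resource 3 for time $90\tau$.

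Indeed, while the mirror stays there, each timer reaches resource 1 within two rings and remains on it. The mirror's second is then open, so it leaves at its next ring.

#### 7.1.3 A hub sustains its own activity

Fix a hub $h$ and a *window* $W=[w,w+4T]$. A time is *interior* if it lies in $W$ at distance at least $400\tau$ from both ends. Consider three conditions.

- **(R1)** The hub rings in every open subinterval of $W$ of length $\tau$, and its rings in $W$ are more than $\delta$ apart.
- **(R2)** Every neighbor of $h$ rings in every open subinterval of $W$ of length $3\tau$.
- **(R3)** For each ring $t$ of $h$ with $[t-\delta,t+\tau]\subseteq W$, some leaf relay of $h$ rings at least twice in $(t-\delta,t)$, and its only ring in $(t,t+\tau]$ lies in $(t,t+\delta)$ and is low.

These conditions control the length of excursions.

*An excursion starting at a time $t$ as in (R3) lasts longer than $\tau$.* The hub is at home during $(t-\delta,t)$, so the leaf given by (R3) is at home at time $t$. That leaf is evicted to resource 1 before the hub rings again, and stays there through time $t+\tau$.

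*No excursion contains a closed subinterval of $W$ of length $7\tau$.* After two rings during the excursion, each neighbor of $h$ is on resource 3 and stays there. This takes time at most $6\tau$, and the hub returns home at its next ring.

We need one more condition, which must hold however the rest of the tree influences $h$. Given the rings of $h$ in $W$, a **scenario** consists of an interior ring $t$ and a right-continuous function $\sigma:[w,t+100\tau]\to\{1,2\}$. The function may jump only at rings of $h$, and must satisfy the following:

- $\sigma$ jumps from 1 to 2 at $t$, and equals 2 on $[t,t+\tau]$;
- $\sigma=1$ on $[t+7\tau,t+100\tau]$;
- at most 400 maximal intervals on which $\sigma=2$ meet $[t-300\tau,t)$.

In a scenario, we run each branch of $h$ from its actual state at time $w$, with its own clocks and coins, using $\sigma$ as the hub's resource. The proof of Lemma 5 applies to this evolution too. The branch **echoes** if its relay is on resource 1 at some ring of $h$ in $(t+7\tau,t+100\tau]$.

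- **(R4)** In every scenario, some branch echoes.

Call $h$ **regular on $W$** if (R1)–(R4) hold. This event depends only on the state at time $w$ and on the clocks and coins, during $W$, of $h$, its neighbors and its branches.

We will often use a simple bound. A given clock is silent on some subinterval of length $a$ of an interval of length $A$ with probability at most
$$(1+A)e^{-a}.\tag{1}$$
This holds because a maximal silent interval begins either at the left endpoint or at a ring.

**Lemma 6.** *Condition on the history up to time $w$ and on rings of $h$ that satisfy (R1), and fix a scenario. For large $\tau$, the branches echo independently, each with probability at least $c_0\delta e^{-\tau}$. Here $c_0>0$ is an absolute constant.*

*Proof:* With $\sigma$ fixed, different branches use disjoint randomness, so they are independent. We follow one branch through three stages, applying the Markov property between them.

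*Stage 1: the branch is entirely at home at time $t$.* Let $a=t-300\tau$, and condition on the state of the branch at time $a$. Let $A$ be the event that every player in the branch rings in every open subinterval of $[a,t-\delta]$ of length $30\tau$. By (1), $A$ has probability $1-o(1)$. Let $B$ be the event that every eviction of the relay in $[a,t-\delta]$ has a high coin.

To bound the probability of $B$, consider the period before the first low eviction of the relay. During this period the relay never arrives on resource 1. The mirror therefore has at most one stay on resource 2. This is because it can end such a stay only by going home, which requires the relay to be off resource 1, and after that it is not evicted.

Each eviction of the relay occurs during a stay of the hub or the mirror on resource 2. The relay cannot return home before that stay ends, so each stay causes at most one eviction. Hence $B$ holds provided that the first 401 evictions, or all of them if there are fewer, are high. So $\Pr(B)\ge2^{-401}$, and $\Pr(A\cap B)\ge2^{-402}$ for large $\tau$.

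On $A\cap B$, the relay is off resource 1 from time $a+30\tau$ on, and the mirror is not evicted after that. By (∗), the mirror is off resource 3 from time $a+120\tau$ on. All timers are at home by $a+180\tau$, and the mirror is at home by $a+210\tau$.

At time $t-\delta$ the relay is on resource 2 or 3. By (R1), $\sigma=1$ on $(t-\delta,t)$. With probability at least $\delta/2$, the relay rings in this interval, and it is then at home at time $t$. Stage 1 thus succeeds with probability at least $2^{-403}\delta$.

*Stage 2: the mirror arrives on resource 2 after a delay.* With probability $e^{-5}/4$, both of the following occur:

- the relay's only ring in $(t,t+2)$ lies in $(t,t+1)$ and is low;
- the mirror's only ring in $(t,t+3)$ lies in $(t+1,t+2)$ and is low.

With probability $1-o(1)$, all of the following occur:

- three timers have their only ring in $(t,t+10\tau]$ inside $(t+2,t+3)$, two with low coins and one with a high coin;
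- the relay rings at least twice in $(t+7\tau,t+10\tau)$;
- every player in the branch rings in every open subinterval of $(t,t+100\tau)$ of length $30\tau$.

For the first item, each of the $k'\ge e^{20\tau}$ timers independently shows the required pattern, with a specified coin, with probability $e^{-10\tau}/2$. The last item follows from (1). So all five events occur together with probability bounded below by an absolute constant.

When they do, the relay is evicted to resource 1, and the mirror is then evicted to resource 3. Two timers move to resource 2 and keep the mirror's second closed until time $t+10\tau$. One timer moves to resource 1 and occupies the mirror's home for as long as the mirror stays on resource 3.

The mirror therefore stays on resource 3 beyond time $t+10\tau$, and its next move is to resource 2. By (∗), this move happens at a time $s<t+91\tau$. The relay's home is free during $(t+7\tau,s)$, so the relay is at home at time $s$.

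*Stage 3: the relay moves to resource 1.* Let $s$ be the first time after $t+10\tau$ at which the mirror arrives on resource 2. This is a stopping time. Suppose that $s<t+91\tau$ and that the relay is at home at time $s$.

With probability $e^{-\tau-2}/2$, the mirror is silent in $(s,s+1)$, and the relay's only ring in $(s,s+1+\tau)$ lies in $(s,s+1)$ and is low. The relay is then on resource 1 throughout $(s+1,s+1+\tau)$. By (R1) this interval contains a ring of $h$, so the branch echoes.

Multiplying the three bounds proves the lemma. □

**Lemma 7.** *Given any history up to time $w$, the hub $h$ is regular on $W$ with probability $1-o(1)$. If $h$ is regular on $W$ and starts an excursion at an interior time $t$, then it starts another in $(t,t+100\tau]$.*

*Proof:* Two rings of $h$ in $W$ lie within $\delta$ of each other with probability $O(T\delta)=o(1)$, even allowing for the extra ring at time 0. The rest of (R1) follows from (1). So does (R2), since $h$ has at most $2k+2$ neighbors.

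Condition on rings of $h$ that satisfy (R1). There are $M=O(\tau^3)$ of them. For each such ring, each leaf relay independently meets the requirement of (R3) with probability $\Omega(\delta^3e^{-\tau})$. So (R3) fails with probability at most
$$M\exp\big(-\Omega(k\delta^3e^{-\tau})\big)=o(1).$$
There are at most $M2^{M+1}$ scenarios. By Lemma 6, (R4) fails with probability at most
$$M2^{M+1}\exp\big(-c_0k\delta e^{-\tau}\big)=o(1).$$

For the second statement, suppose that no excursion starts in $(t,t+100\tau]$. By our bounds on the lengths of excursions, $t$ and the actual trajectory of $h$ form a scenario. In this scenario the branches evolve exactly as they do in the game. By (R4), the hub rings at some time in $(t+7\tau,t+100\tau]$ while it is at home and a relay is on resource 1. It is then evicted, which is a contradiction. □

#### 7.1.4 Activity spreads between hubs

Let $B_j=[jT,(j+1)T)$ for $j\ge0$. Consider an ordered pair $(h,h')$ of consecutive hubs, joined by the link $\ell$. We look only at the rings of these three players.

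Each time $h$ returns home during a block $B_j$ with $j\ge1$, we begin a **trial**.

1. Inspect the next two rings. Both must belong to $\ell$.
2. Wait until $h$ starts its next excursion.
3. Inspect the next two rings. The first must be a low ring of $\ell$, and the second must belong to $h'$.

The trial ends in failure at the first inspected ring that is not as required. It is abandoned if the block ends first. Any inspected ring of $h$ causes failure, so a trial ends no later than the next return of $h$. Different trials of the pair therefore inspect different rings.

If a trial succeeds, then $h'$ is on resource 2 at some time in the block. To see this, suppose that $h'$ stays at home until the last inspected ring. The first two rings bring $\ell$ home, where it stays until $h$ leaves. The third ring evicts $\ell$ to resource 1, and the fourth evicts $h'$.

Say that $(h,h')$ **fails in $B_j$** if its first $K$ trials in that block are completed and all fail.

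Call the cell $(i,j)$ **active** if $h_i$ is on resource 2 at some time in $B_j$. Call it **bad** if at least one of the following holds:

- $h_i$ is not regular on $W_j=[(j-1)T,(j+3)T]$;
- $i>1$ and $(h_i,h_{i-1})$ fails in $B_{j+1}$;
- $i<m$ and $(h_i,h_{i+1})$ fails in $B_{j+1}$.

**Lemma 8.** *If $(i,j)$ is active and not bad, then $(i',j+1)$ is active for every $i'\in\{1,\dots,m\}$ with $|i'-i|\le1$.*

*Proof:* An excursion of $h_i$ that meets $B_j$ starts after time $jT-7\tau$, so it starts at an interior time of $W_j$. By Lemma 7, further excursions start at intervals of at most $100\tau$ until after time $(j+2)T$.

At least $K+2$ of them start in $B_{j+1}$. So $(i,j+1)$ is active, and $h_i$ returns home at least $K+1$ times in that block. For each adjacent hub, the first $K$ trials are therefore completed. One of them succeeds, because the cell is not bad. □

**Lemma 9.** *For every $\beta\in(0,1)$, we can choose $K$ and $\tau$, independently of $m$, so that every finite set $F$ of cells satisfies*
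$$\Pr(\text{all cells of }F\text{ are bad})\le\beta^{|F|}.$$

*Proof:* Choose $\varepsilon>0$ with $3\varepsilon^{1/3}\le\beta^{12}$. Let
$$q=\tfrac13\cdot\tfrac13\cdot\tfrac16\cdot\tfrac13,$$
and choose $K$ with $(1-q)^K\le\varepsilon$. Then choose $\tau$ so that the probability of irregularity in Lemma 7 is at most $\varepsilon$.

Take a subset $F'\subseteq F$ with $|F'|\ge|F|/12$ on which $i\bmod3$ and $j\bmod4$ are constant. We claim that any $n$ given cells of $F'$ are all bad for one specified reason, out of the three above, with probability at most $\varepsilon^n$.

For irregularity, cells in the same row use disjoint sets of clocks. They are therefore independent given the history at the start of their window. Windows of different rows do not overlap, so we can condition on the rows in order.

For failures, the pairs involved in any one block have disjoint triples $\{h,\ell,h'\}$. Reveal the rings in order of time. For each ring, first reveal its time and its triple, if any. This information and the past determine whether a trial inspects it. Its owner and coin are still uniform over the six possibilities.

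Consequently, the rings inspected for different cells form independent sequences of independent uniform samples, once each sequence is extended by fresh samples. The trials read from such a sequence succeed independently with probability $q$. All $n$ pairs thus fail with probability at most $(1-q)^{Kn}\le\varepsilon^n$. This proves the claim.

There are $3^{|F'|}$ ways to assign a reason to each cell of $F'$. In each assignment, some reason is used at least $|F'|/3$ times. The probability in the lemma is therefore at most
$$(3\varepsilon^{1/3})^{|F'|}\le\beta^{|F|}.\qquad\square$$

#### 7.1.5 Proof of (b) and (c)

Fix $K$ and $\tau$ as in Lemma 9 with $\beta=3000^{-12}$. Let $m\ge3$ and $J=2^m$. Suppose the equilibrium is reached by time $JT$. Then every cell in row $J$ is inactive, while $(1,0)$ is active.

*A separating path.* Draw $(i,j)$ as the square $[i-1,i]\times[j,j+1]$, for $1\le i\le m$ and $0\le j\le J$. Orient every unit edge between an active square and an inactive square so that the active square is on its right.

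In-degree equals out-degree at every interior vertex. No edge touches the top side of the rectangle. The left side has one more outgoing edge than incoming edges. Hence some directed path leads from the left side to the right side or the bottom side. Let $\gamma$ be a shortest such path, and let $L$ be its length. It is self-avoiding. Its first step goes east, and its last step goes east or south.

*Bad cells along the path.* By Lemma 8, the active square beside a step is bad in each of these cases:

- the step goes east;
- it goes north and is followed by a north or east step;
- it goes south and is preceded by a south or east step.

In each case, one of the squares directly or diagonally above the active square is inactive.

The remaining steps are west steps, north steps followed by a west step, and south steps preceded by a west step. They number at most three times the west steps. Since $\gamma$ starts on the left side, it has at least as many east steps as west steps.

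So at least $L/4$ steps belong to the listed cases. A square is counted at most three times. Thus $\gamma$ determines a set of at least $L/12$ cells, all of which are bad.

*The union bound.* There are at most $3^L$ self-avoiding paths of length $L$ that start eastward from a given point. By Lemma 9, the probability that one of them serves as $\gamma$ is at most
$$3^L\beta^{L/12}=1000^{-L}.$$

A path that ends on the right side has $L\ge m$ and at most $J$ possible starting points. Such paths contribute at most
$$J\sum_{L\ge m}1000^{-L}\le2\cdot500^{-m}.$$
A path that ends on the bottom side starts at height at most $L$. Such paths contribute at most
$$\sum_{L\ge1}L\cdot1000^{-L}<0.002 .$$
In part (c), all of row 0 is active, so no path ends on the bottom side.

*From time to updates.* Until the equilibrium is reached, updates occur at rate at least one. The probability that it is reached within $J$ updates, but after time $JT$, is therefore at most the probability that a sum of $J$ independent unit exponentials exceeds $JT$. This is at most $2^Je^{-JT/2}\le e^{-J}$.

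Altogether, the convergence time is at most $2^m$ with probability at most
$$0.002+2\cdot500^{-m}+e^{-J}<0.01$$
in part (b), and at most
$$2\cdot500^{-m}+e^{-J}\le2^{-m}$$
in part (c). Since $N\le um$, the theorem follows with $c=(\ln2)/u$. □

### 7.2 Proof of Theorem 2

Root the underlying tree, and let $T_v$ consist of $v$ and its descendants. Call $T_v$ **settled** if none of its players has a better response.

**Lemma 10.** *If $T_v$ is settled and $v$ shares its resource with its parent, then $T_v$ remains settled whatever the players outside it do.*

*Proof:* Outside moves affect only $v$, and only through its parent. Compared with the present state, any position of the parent gives $v$ at least as much on its current resource, and at most as much on every other resource. □

We construct the updates by a recursive procedure. It marks players as **released** or **frozen**. Initially there are no marks. Marks are never removed, and frozen players never move.

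The **nominal payoff** of an unfrozen player $y$ is the payoff from its current resource if we count only the congestion from its frozen children and, if $y$ is released, from its parent. It is at least the actual payoff. A **promotion** is a move to a best response whose payoff exceeds the mover's nominal payoff. Every promotion is a best response update.

The procedure $\mathrm{Settle}(v)$ first releases $v$, and then runs as follows.

1. While some unfrozen player in $T_v$ has a promotion, perform one.
2. Suppose there is an unfrozen $x\in T_v\setminus\{v\}$ such that running $\mathrm{Settle}(x)$ now would leave $x$ on its parent's resource. Then run it, freeze every player in $T_x$, and return to Step 1.
3. If there is no such $x$, run $\mathrm{Settle}(y)$ for each unfrozen child $y$ of $v$, and stop.

All choices follow a fixed order. The test in Step 2 is hypothetical and makes no updates. The run of $\mathrm{Settle}(v)$ depends only on the resources and marks in $T_v$ and on the resource of the parent of $v$. It moves only players in $T_v$. We apply the procedure to the root.

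*Counting the updates.* During Steps 1 and 2 of a call at $v$, and outside its subcalls, every unfrozen player in $T_v\setminus\{v\}$ is unreleased. So each player is released at most once.

No player in $T_v$ moves after $\mathrm{Settle}(v)$ ends. Either $T_v$ is frozen at once, or the call was made in Step 3, in which case the same reasoning applies to the parent. In particular, all moves of a released player take place during its own call, while its parent is fixed.

Divide the history of an unfrozen player $y$ into phases. A new phase begins when $y$ is released, and whenever one of its children is chosen in Step 2. There are at most $2+d_y$ phases, where $d_y$ is the number of its children.

Within a phase, the nominal payoff of $y$ is a fixed function of its resource. Each promotion strictly increases it, because the new nominal payoff is at least the new actual payoff. So $y$ moves at most $R-1$ times per phase.

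Each use of Step 2 freezes a new player, so the procedure terminates by induction on $|T_v|$. The total number of updates is at most
$$(R-1)\sum_y(2+d_y)\le3N(R-1).$$

*Correctness.* We show by induction on $|T_v|$ that $\mathrm{Settle}(v)$ leaves $T_v$ settled. By the induction hypothesis and Lemma 10, subtrees frozen in Step 2 are settled and remain so. The subtrees treated in Step 3 also end up settled, and they do not affect one another. It remains to consider $v$.

When Step 3 begins, $v$ has no promotion. So no resource offers it more than its nominal payoff. Let $y$ be an unfrozen child of $v$ at that moment.

- If $y$ is on the resource of $v$, then $\mathrm{Settle}(y)$ leaves it elsewhere, since Step 2 did not apply.
- Otherwise, releasing $y$ changes no nominal payoff and none of the tests in Step 2. So $\mathrm{Settle}(y)$ passes directly to its own Step 3, and $y$ does not move.

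At the end, no unfrozen child shares the resource of $v$. Its actual payoff therefore equals its nominal payoff, which did not change during Step 3. No neighbor has left any other resource, so none of its alternatives has improved. Thus $v$ has no better response.

Applying this to the root gives a pure Nash equilibrium. □

### 7.3 Proof of Theorem 4

*Positive statements.* Let $D$ be acyclic, and suppose there is an infinite sequence of better response updates. Among the players that move infinitely often, take the first in a topological order. Its in-neighbors eventually stop moving, after which it can improve only finitely often. This is a contradiction.

Now suppose that $D$ has no directed cycle of length at least three. Within a strongly connected component, every edge lies on a directed cycle, so its reverse is also an edge. The component is therefore a directed tree.

Apply Theorem 2 to the components in topological order, absorbing the fixed congestion from earlier components into the payoff functions. Later components do not affect earlier ones. The total number of updates is at most $3N(R-1)$.

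*Negative statements.* Given a directed cycle $C$, assign weight 1 to its edges and weight $1/(10N)$ to all other edges. Give each player outside $C$ a single available resource. Edges outside $C$ then add at most $1/10$ to any congestion level.

Suppose $C$ has length two. We use a cycle of the kind found by Milchtaich [2]. The first player has
$$f^1(x)=4-4x,\qquad f^2(x)=3-x,\qquad f^3(x)=1-x,$$
and the second has the same functions with resources 1 and 2 exchanged. Every step of
$$(3,2)\to(2,2)\to(2,3)\to(1,3)\to(1,1)\to(3,1)\to(3,2)$$
gains 1 if the small weights are ignored, and at least $0.6$ if they are included. So the FIP fails.

Suppose $C$ has length $L\ge3$. A player of type $(a,b)$ has available resources $a$ and $b$, with $f^a(x)=1-2x$ and $f^b(x)=-x$. In equilibrium it uses $b$ if its predecessor on $C$ uses $a$, and it uses $a$ otherwise.

Follow the statement "this player uses resource 1" around $C$. A player of type $(1,2)$ negates it. Three consecutive players of types $(1,2),(2,3),(3,1)$ together preserve it. If $L$ is odd, give every player type $(1,2)$, as in the odd-cycle example of [1]. If $L$ is even, use one such triple and $L-3$ players of type $(1,2)$.

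In both cases the statement is negated an odd number of times around $C$. So there is no pure Nash equilibrium, and the FIP fails as well. □

## References

[1] R. Southwell, J. Huang and B. Shou. Congestion games on weighted directed graphs, with applications to spectrum sharing. arXiv:1206.0430, 2012.

[2] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior* 13, 1996.

[3] H. Ackermann and H. Röglin. On the convergence time of the best response dynamics in player-specific congestion games. arXiv:0805.1130, 2008.

[4] S. Ahmad, C. Tekin, M. Liu, R. Southwell and J. Huang. Spectrum sharing as spatial congestion games. arXiv:1011.5384, 2010.

[5] K. R. Apt, S. Simon and D. Wojtczak. Coordination games on weighted directed graphs. arXiv:1910.02693, 2019.

[6] B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. *Proceedings of CIAC*, 2010.

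[7] A. Kaznatcheev, D. A. Cohen and P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. arXiv:1907.01218, 2019.

[8] A. E. Roth and J. H. Vande Vate. Random paths to stability in two-sided matching. *Econometrica* 58, 1990.

[9] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing* 40, 2011.

[10] J. M. Greenberg and S. P. Hastings. Spatial patterns for discrete models of diffusion in excitable media. *SIAM Journal on Applied Mathematics* 34, 1978.

[11] R. Durrett. Oriented percolation in two dimensions. *Annals of Probability* 12, 1984.

[12] R. Durrett and R. H. Schonmann. The contact process on a finite set. II. *Annals of Probability* 16, 1988.
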